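# Recurrent Monotonic Max-Sum GNNs and Recursive Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Translating a graph neural network (GNN) into rules reveals exactly what it computes. Tena Cucala et al. (2023) gave such a translation for monotonic max-sum GNNs with a fixed number of layers. We extend their theorem to GNNs iterated to a fixpoint, provided that the features involved in recursion have integer parameters and eventually affine activation functions, such as ReLU. These GNNs can count without bound, and their queries need not be definable in monadic second-order logic. First, we show that each of them is nevertheless equivalent to a computable Datalog program of arity at most ten that uses no arithmetic, only an arbitrary linear order on the constants. Second, we show that inequalities can replace the order exactly when summation can be limited to boundedly many neighbours. Third, we show that plain Datalog suffices exactly when the GNN is preserved under homomorphisms, as it always is under max aggregation. The translation can fail if recursive features have fractional weights.

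## 1 Introduction

A learned transformation of datasets is hard to inspect, whereas a set of rules can be read, verified, and used to justify each answer. It is therefore useful to know which machine learning models can be replaced by rules without changing their output on any dataset.

Much is known about graph neural networks (GNNs) with a fixed number of layers. Barceló et al. (2020) related them to graded modal logic. Tena Cucala et al. (2023) proved that every *monotonic max-sum* GNN can be effectively translated into one round of a Datalog program with inequalities. Later work added negation (Tena Cucala and Cuenca Grau 2024) and scoring functions (Morris, Tena Cucala, and Cuenca Grau 2025). Wałęga and Cuenca Grau (2026a; 2026b) used well-quasi-orders to show that general monotonic GNNs match existential-positive graded modal logic. All these results need bounded depth, so they do not cover even reachability.

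*Recurrent* GNNs (Scarselli et al. 2009) have no bound on depth. They have been related to monadic fixpoint logics by Pflueger, Tena Cucala, and Kostylev (2024) and by Bollen et al. (2025). Ahvonen et al. (2024) characterised them by a rule-based logic over floating-point numbers, and by an infinitary logic over the reals. Closest to our setting, Bonet (2026) compiled recurrent GNNs with set-based aggregation into the μ-calculus, assuming that only finitely many feature vectors arise in the limit. To our knowledge, the known translations of recurrent GNNs into finite rule sets or fixpoint formulas all assume finitely many states or definability in monadic second-order logic (MSO).

In this paper, we extend the theorem of Tena Cucala et al. (2023) to recurrent GNNs without either assumption. The obstacle is the following. At bounded depth, all sufficiently large feature values have the same effect, so finitely many predicates can describe them. Under recurrence, a negative bias can be applied arbitrarily often, so arbitrarily large values must be told apart. The well-quasi-order argument also fails on trees of unbounded height.

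In Section 3 we define *integral* recurrent GNNs. Features that take part in recursion must have integer parameters and eventually affine activation functions. The other features may have real parameters, and so the class contains every GNN covered by the original theorem.

In Section 4 we prove our main result: each integral GNN is equivalent to a computable Datalog program of arity at most ten that may compare constants in an arbitrary linear order. The program has no access to numbers, negation, or a successor relation. Instead, it represents a number by the endpoints of the computation that will consume it, and we show that two such pairs of endpoints always suffice. We then prove that the order is unnecessary exactly when every sum can be replaced by the sum of boundedly many largest terms.

In Section 5 we turn to max aggregation, where plain Datalog suffices, and we characterise all integral GNNs that have a plain program. We also show that unary predicates are not enough, and that the integrality assumption cannot be dropped.

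Full proofs appear in Appendices A–C.

## 2 Preliminaries

**Datasets and Datalog.** We write $\mathbb N=\{0,1,\dots\}$. We fix unary *input predicates* $U_1,\dots,U_\delta$, and a binary input predicate $E^c$ for each of finitely many colours $c$. A *dataset* $D$ is a nonempty finite set of facts over these predicates. We identify $D$ with its canonical encoding, the graph whose vertices are the constants of $D$ and in which $u$ is a *$c$-successor* of $v$ if $E^c(v,u)\in D$.

A *program* is a finite set of constant-free rules $B_1\wedge\dots\wedge B_n\to H$. The head $H$ is an atom with a non-input predicate. Each $B_i$ is an atom, an *inequality* $x\not\approx y$, or a *comparison* $x<y$. Programs are evaluated to their least fixpoint on a dataset whose constants are linearly ordered. Variables range over all constants of the dataset, and the empty body is written $\top$.

A program is *order-free* if it has no comparisons, and *plain* if it also has no inequalities. Its *arity* is the largest arity of a non-input predicate.

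**Graph Neural Networks.** For $k\in\{1,2,\dots,\infty\}$, the function $\mathrm{ms}_k$ (max-$k$-sum) adds up the $k$ largest elements of a finite multiset, or all elements if there are fewer. Thus $\mathrm{ms}_1$ is max, $\mathrm{ms}_\infty$ is sum, and $\mathrm{ms}_k(\emptyset)=0$.

A monotonic max-sum GNN of Tena Cucala et al. (2023) applies finitely many layers followed by a threshold test. Each layer has nonnegative real weights, real biases, and an aggregation function $\mathrm{ms}_k$. The activation function is nondecreasing, nonnegative, and unbounded.

## 3 Adding Recurrence

We describe a GNN by one update that is repeated indefinitely while the input stays fixed.

**Definition 1.** A *recurrent monotonic max-sum GNN* $\mathcal N$ has features $1,\dots,d$, of which $1,\dots,\delta$ are *input features*. Each other feature $i$ has

- weights $A_{ij},B^c_{ij}\ge0$ and a bias $b_i\in\mathbb R$,
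- an aggregation function $\mathrm{ms}_{k_i}$, and
- a nondecreasing activation function $\sigma_i:\mathbb R\to\mathbb R_{\ge0}$.

In addition, $\mathcal N$ has output features $o_1,\dots,o_\delta$ and a threshold $t\in\mathbb R$.

A *labelling* $\lambda$ of $D$ assigns a value $\lambda_i(v)\in[0,\infty]$ to each feature and vertex. For an input feature, this value is $1$ if $U_i(v)\in D$ and $0$ otherwise. For any other feature, the update $\Phi$ is given by $\Phi(\lambda)_i(v)=\sigma_i(b_i+z_i(\lambda,v))$, where

$$z_i(\lambda,v)=\sum_j A_{ij}\lambda_j(v)+\sum_{c,j}B^c_{ij}\,\mathrm{ms}_{k_i}\{\!\{\lambda_j(u)\mid E^c(v,u)\in D\}\!\}.$$

Here $0\cdot\infty=0$ and $\sigma_i(\infty)=\sup\sigma_i$. Let $\lambda^0$ be zero on all non-input features, and let $\lambda^{n+1}=\Phi(\lambda^n)$. This sequence is nondecreasing, so it has a limit $\lambda^*$. We define

$$T_{\mathcal N}(D)=\{U_i(v)\mid \lambda^*_{o_i}(v)\ge t\}.$$

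A program is *equivalent* to $\mathcal N$ if, on every dataset $D$ and under every order, it derives $\mathsf{Out}_i(v)$ exactly when $U_i(v)\in T_{\mathcal N}(D)$.

Feature $i$ *reads* $j$ if $A_{ij}$ or some $B^c_{ij}$ is positive. A non-input feature is *recursive* if it lies on a cycle of this relation or is reachable from such a cycle.

**Definition 2.** GNN $\mathcal N$ is *integral* if the following conditions hold.

- Each recursive feature $i$ has integer weights and an integer bias. Moreover, $\sigma_i$ maps integers to integers and agrees with an affine function on all sufficiently large integers.
- For each other non-input feature $i$, function $\sigma_i$ is unbounded or eventually constant.

ReLU, truncated ReLU, and step functions are allowed in both cases. A layered monotonic max-sum GNN is obtained by taking one feature for each position of each layer. It has no recursive features, so it is integral whatever its real parameters are.

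As in the original theorem, computability claims presuppose that the parameters and activation functions can be handled exactly. For instance, the parameters may be rational and the $\sigma_i$ computable maps on $\mathbb Q$. The description of each $\sigma_i$ includes its eventual affine or constant form, where one is required.

**Example 3.** Let $\mathcal N_k$ have one colour, one input feature, threshold $1$, and one further feature $y$, which is the output:

$$y(v)\leftarrow \mathrm{ReLU}\big(2U_1(v)+\mathrm{ms}_k\{\!\{y(u)\mid E(v,u)\}\!\}-1\big).$$

GNN $\mathcal N_1$ accepts $v$ if some walk from $v$ visits vertices in $U_1$ more often than vertices outside $U_1$. GNN $\mathcal N_\infty$ asks the same of some finite subtree of the unravelling at $v$.

Call a set of nonnegative reals *locally finite* if it has finitely many elements below each bound. The following lemma adapts an observation of Tena Cucala et al. (2023).

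**Lemma 4.** *Let $\mathcal N$ be integral.*

1. *For each feature $i$, some locally finite set $V_i$ contains $\lambda^n_i(v)$ for all $D$, $n$, and $v$.*
2. *For $\theta\in\mathbb R$, we have $\lambda^*_i(v)\ge\theta$ if and only if $\lambda^n_i(v)\ge\theta$ for some $n$.*
3. *We have $\Phi(\lambda^*)=\lambda^*$, and $\lambda^*\le\lambda$ whenever $\Phi(\lambda)\le\lambda$.*

For ReLU networks, integrality is really a condition on cycles only.

**Proposition 5.** *Let $\mathcal N$ have rational parameters and use ReLU throughout. If every product of weights along a cycle is an integer, then one can compute an integral GNN that induces the same transformation.*

## 4 Recurrent GNNs with Max-Sum Aggregation

In Section 4.1 we show how to remove arithmetic from a simple rule language with counters. In Section 4.2 we apply this to GNNs, and in Section 4.3 we determine when the resulting program needs the order.

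### 4.1 Eliminating Arithmetic

A *counter* is a symbol $G$ with an arity, and a *counter term* has the form $G(\bar x)$. A *counter program* is a finite set of rules

$$\gamma\ \Rightarrow\ s\ge b+s_1+\dots+s_m ,$$

where $m\ge0$, $b\in\mathbb Z$, and $s,s_1,\dots,s_m$ are counter terms. The condition $\gamma$ is a conjunction of input atoms, inequalities, comparisons, and *guards* $s'\ge g$ with $g\in\mathbb N$.

On an ordered dataset, a *state* is a ground counter term. We let $\mathrm{val}$ be the least map from states to $\mathbb N\cup\{\infty\}$ that satisfies all ground instances of the rules.

Counter programs are essentially a fragment of limit Datalog (Kaminski et al. 2017). They also resemble one-dimensional branching vector addition systems (Göller et al. 2016). The next theorem shows that their numbers can be dispensed with.

**Theorem 6.** *Let $\mathcal R$ be a counter program whose counters have arity at most $r$, let $G$ be a counter, and let $g\in\mathbb N$. One can compute a Datalog program of arity at most $5r$ with a predicate that holds of $\bar a$ exactly when $\mathrm{val}(G(\bar a))\ge g$. This program has inequalities only if $\mathcal R$ does, and comparisons only if $\mathcal R$ does.*

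To see the idea, read a proof of $\mathrm{val}(s)\ge1$ from the top down. Each subtraction raises the amount that remains to be justified, and each sum divides this amount among its summands. Datalog cannot store the amount. It can, however, store the two endpoints of the stretch of the proof along which the debt arose.

We use two kinds of atoms. Atom $\mathsf{Ge}(p,q)$ says that the value of $p$ is at least that of $q$. Atom $\mathsf{Pay}(s;p,q;p',q')$ says that the value of $s$ covers the debts of the stretches $(p,q)$ and $(p',q')$.

Without branching, this is the familiar context-free treatment of one counter. With branching, every sum can create another stretch, so the number of stretches threatens to grow. The key step is to split at a node where three stretches can be shared out so that each summand draws on only two. Keeping a bounded tuple of segments is an idea familiar from multiple context-free grammars (Seki et al. 1991).

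### 4.2 Translation into Datalog

We can now state our main result.

**Theorem 7.** *For each integral recurrent monotonic max-sum GNN $\mathcal N$, one can compute an equivalent Datalog program $\mathcal P_{\mathcal N}$ of arity at most $10$. Moreover:*

1. *if no recursive feature uses sum, then $\mathcal P_{\mathcal N}$ is order-free and has arity at most $5$;*
2. *if all features use max, then $\mathcal P_{\mathcal N}$ is plain; and*
3. *if no feature is recursive, then $\mathcal P_{\mathcal N}$ is nonrecursive and unfolds into finitely many tree-like rules.*

A rule is *tree-like* if its body is a tree rooted at the head variable, with inequalities only between siblings. Item 3 thus recovers the equivalence and computability results of Tena Cucala et al. (2023), although we do not track their bound on fan-out.

In the proof, the recursive features become counters, and Theorem 6 supplies a predicate for each threshold test on them. Sums are accumulated along the order, much as Kaminski et al. (2017) do with a successor relation. Each remaining feature depends on only finitely many threshold tests on the features it reads.

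### 4.3 Bounding Summation

Let $\mathcal N[K]$ be obtained from $\mathcal N$ by replacing each $\mathrm{ms}_\infty$ with $\mathrm{ms}_K$. Borrowing a term from Tena Cucala et al. (2023), we say that $\mathcal N$ has *finite capacity* if $T_{\mathcal N}=T_{\mathcal N[K]}$ for some finite $K$. They showed that layered GNNs always have this property. Under recurrence it can fail, and it is exactly what decides whether the order is needed.

**Theorem 8.** *An integral GNN is equivalent to an order-free program if and only if it has finite capacity. In that case a program of arity at most $5$ can be computed from $\mathcal N$ and $K$.*

A program with $\kappa$ variables per rule cannot tell $\kappa$ identical neighbours from more. It might, however, tell many *different* neighbours apart. The proof shows that, for a monotonic GNN, many different neighbours can be traded for many copies of a few.

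**Proposition 9.** *GNN $\mathcal N_\infty$ from Example 3 is not equivalent to any order-free program.*

## 5 Restricting Aggregation to Max

By Theorem 7, integral GNNs with max aggregation translate into plain Datalog. This extends to an exact criterion. We say that $\mathcal N$ is *preserved under homomorphisms* if $h(T_{\mathcal N}(D))\subseteq T_{\mathcal N}(D')$ for every homomorphism $h:D\to D'$.

**Theorem 10.** *For an integral GNN $\mathcal N$, the following are equivalent:*

1. *$\mathcal N$ is equivalent to a plain program;*
2. *$\mathcal N$ is preserved under homomorphisms;*
3. *$T_{\mathcal N}=T_{\mathcal N'}$ for some integral GNN $\mathcal N'$ that uses only max.*

*If these conditions hold, a plain program of arity at most $5$ can be computed from $\mathcal N$.*

Feder and Vardi (2003) proved that inequalities can be removed from any homomorphism-preserved Datalog query. Theorem 10 also removes the order, which is not possible by their result alone.

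The next two results show that max aggregation already marks the limits of Theorem 7. First, unary predicates, which suffice at bounded depth, are no longer enough.

**Proposition 11.** *The query of GNN $\mathcal N_1$ from Example 3 is not definable in MSO, and $\mathcal N_1$ is not equivalent to any program of arity at most one.*

Second, the integrality assumption cannot be dropped.

**Theorem 12.** *Consider the GNN with colours $c$ and $e$, threshold $1$, and output feature*

$$y(v)\leftarrow\mathrm{ReLU}\Big(\tfrac12+\tfrac14\max_{E^c(v,u)}y(u)+\tfrac14\max_{E^e(v,u)}y(u)\Big).$$

*It is not equivalent to any program, even one with comparisons.*

The value $1$ is reached here only in the limit, which lets the GNN test for an infinite binary tree in the unravelling. The proof shows that no Datalog derivation can certify such a tree on a large torus.

## 6 Conclusion

We have extended the translation of monotonic max-sum GNNs into Datalog from a fixed number of layers to fixpoint iteration. Every integral GNN has an equivalent program of constant arity, and we have determined exactly when that program needs an order or inequalities.

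Several questions remain. We do not know the least arity that suffices, and Theorem 8 gives no test for finite capacity. We also do not know whether rational weights can be allowed under max aggregation if the threshold must be reached after finitely many updates.

## A Proofs for Section 3

### Proof of Lemma 4

Recursive features read only recursive and input features, so both kinds take values in $\mathbb N$. For them, let $V_i=M_i=\mathbb N$.

The remaining features lie on no cycle, so we can treat each of them after the features it reads. Let $M_i$ be the set of finite sums, including the empty sum, of numbers from

$$\{1\}\cup\{w\alpha\mid i\text{ reads }j\text{ with weight }w>0,\ \alpha\in V_j\}.$$

This generating set is locally finite, so it has a least positive element. A sum below a given bound therefore has boundedly many nonzero terms, drawn from a finite set. Hence $M_i$ is locally finite.

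Let $V_i=\{0\}\cup\sigma_i(b_i+M_i)$. This set is locally finite because $\sigma_i$ is nondecreasing and either unbounded or eventually constant. Since $z_i(\lambda^n,v)\in M_i$, item 1 follows. The elements of $M_i$ and $V_i$ below any bound can be listed effectively.

A nondecreasing sequence in a locally finite set is eventually constant or tends to $\infty$. Applied to $\lambda^n_i(v)$, this gives item 2. Applied to $z_i(\lambda^n,v)$, whose limit is $z_i(\lambda^*,v)$, it shows that $\sigma_i$ commutes with the limit. Thus $\Phi(\lambda^*)=\lambda^*$. Finally, $\Phi(\lambda)\le\lambda$ implies $\lambda^n\le\lambda$ by induction on $n$. ∎

### Proof of Proposition 5

Let $\Gamma_i\subseteq\mathbb Q$ be the additive group generated by all numbers $\pi$ and $\pi b_j$, where $\pi$ is a product of weights along a possibly empty walk from $i$ to $j$ in the reads relation. We take $b_j=0$ for input features.

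Each such $\pi$ is an integer multiple of a product along a simple path. Thus $\Gamma_i$ has a computable finite set of generators. It contains $1$, so $\Gamma_i=\rho_i^{-1}\mathbb Z$ for a positive integer $\rho_i$, and $\rho_i=1$ for input features.

If $i$ reads $j$ with weight $w$, then $w\Gamma_j\subseteq\Gamma_i$, so $\rho_iw/\rho_j\in\mathbb Z$. Also $\rho_ib_i\in\mathbb Z$. Use these numbers as the new weights and biases. Since ReLU is positively homogeneous, this multiplies feature $i$ by $\rho_i$. Fresh nonrecursive output features undo the scaling. ∎

## B Proofs for Section 4

### Proof of Theorem 6

**Normal form.** We may assume that there is a nullary counter $\mathbf 1$ whose only rule is $\mathbf 1\ge1$, and that every other rule is one of the following:

- a *decrement rule* $F(\bar x)\ge G(\bar x)-1$, with no condition; or
- a *sum rule* $\gamma\Rightarrow s\ge s_1+\dots+s_m$ with $m\ge1$, in which all guards have the form $s'\ge1$.

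Indeed, for any counter $G=G_0$, fresh counters with rules $G_h(\bar x)\ge G_{h-1}(\bar x)-1$ have the values $\max(0,\mathrm{val}(G(\bar a))-h)$. We drop guards with $g=0$, and replace any other guard $G(\bar x)\ge g$ by $G_{g-1}(\bar x)\ge1$. The test in the theorem is treated in the same way.

Rules with $m=0$ and $b\le0$ are redundant. In the other rules, an offset $b\ge0$ becomes $b$ copies of $\mathbf 1$. If $b<0$ and the head counter is $F$, we send the sum to a fresh counter $G$ of the same arity and add $F(\bar x)\ge G_{-b}(\bar x)$.

Finally, we close the sum rules under reordering summands and under deleting some, but not all, of them. This changes no value, since values are nonnegative.

**The program.** In an atom $\mathsf{Ge}(p,q)$ or $\mathsf{Pay}(s;p,q;p',q')$, the counters are part of the predicate name and their variables are the arguments. The arity is therefore at most $5r$. Let $\gamma^*$ be $\gamma$ with each guard $s'\ge1$ replaced by $\mathsf{Ge}(s',\mathbf 1)$.

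In the schemata below, each counter term that is not fixed by a rule of $\mathcal R$ ranges over all counters, with fresh variables.

**(R1)** $\top\to\mathsf{Ge}(p,p)$.

**(R2)** $\mathsf{Ge}(p,p')\wedge\mathsf{Ge}(p',q)\to\mathsf{Ge}(p,q)$.

**(R3)** $\mathsf{Pay}(s;p,q;p',q')\to\mathsf{Pay}(s;p',q';p,q)$.

**(R4)** For each decrement rule $p_1\ge q_1-1$:

$$\mathsf{Ge}(s,\mathbf 1)\wedge\mathsf{Ge}(p,p_1)\wedge\mathsf{Ge}(q_1,q)\wedge\mathsf{Ge}(p',q')\to\mathsf{Pay}(s;p,q;p',q').$$

**(R5)** For each sum rule $\gamma\Rightarrow p_m\ge q_0+s_1+\dots+s_m$ with $m\ge0$:

$$\gamma^*\wedge\bigwedge_{i=1}^m\mathsf{Pay}(s_i;p_{i-1},p_i;q_{i-1},q_i)\to\mathsf{Ge}(p_0,q_m).$$

**(R6)** For each sum rule $\gamma\Rightarrow p^3_m\ge s_1+\dots+s_m$, and each choice of a permutation $(h_i,h_i',h_i'')$ of $(1,2,3)$ for every $i$:

$$\gamma^*\wedge\bigwedge_{i=1}^m\Big(\mathsf{Ge}(p^{h_i}_{i-1},p^{h_i}_i)\wedge\mathsf{Pay}\big(s_i;p^{h'_i}_{i-1},p^{h'_i}_i;p^{h''_i}_{i-1},p^{h''_i}_i\big)\Big)\to\mathsf{Pay}(p^3_0;p^1_0,p^1_m;p^2_0,p^2_m).$$

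We show that $\mathsf{Ge}(s,\mathbf 1)$ is derived if and only if $\mathrm{val}(s)\ge1$.

**Soundness.** For $\beta\in\mathbb Z$, write $p\succeq_\beta q$ if $\mathrm{val}(p)\ge\mathrm{val}(q)+\beta$. Then $p\succeq_\beta p'$ and $p'\succeq_{\beta'}q$ imply $p\succeq_{\beta+\beta'}q$, also when values are infinite. We prove two invariants by induction on derivations:

- $\mathsf{Ge}(p,q)$ implies $p\succeq_0q$.
- $\mathsf{Pay}(s;p,q;p',q')$ implies that there are integers $\beta,\beta'$ with $p\succeq_\beta q$, $p'\succeq_{\beta'}q'$, and $\mathrm{val}(s)+\beta+\beta'\ge0$.

By the first invariant, $\gamma$ is true whenever $\gamma^*$ has been derived. Rules (R1)–(R3) are immediate. For (R4), take $\beta=-1$ and $\beta'=0$.

For (R5), let $\beta_i,\beta'_i$ witness the $i$-th premise. Then

$$\mathrm{val}(p_0)\ge\mathrm{val}(p_m)+\sum_i\beta_i\ge\mathrm{val}(q_m)+\sum_i\big(\mathrm{val}(s_i)+\beta_i+\beta_i'\big)\ge\mathrm{val}(q_m).$$

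For (R6), the premises give integers $\beta^h_i$, with $\beta_i^{h_i}=0$, such that $p^h_{i-1}\succeq_{\beta^h_i}p^h_i$ and $\mathrm{val}(s_i)+\beta^1_i+\beta^2_i+\beta^3_i\ge0$. Put $\beta^h=\sum_i\beta^h_i$. Then $p^h_0\succeq_{\beta^h}p^h_m$ for each $h$, and

$$\mathrm{val}(p^3_0)+\beta^1+\beta^2\ge\sum_i\mathrm{val}(s_i)+\beta^3+\beta^1+\beta^2\ge0.$$

**Demand trees.** Let $\mathrm{val}_0=0$. Let $\mathrm{val}_{n+1}(s)$ be the maximum of $\mathrm{val}_n(s)$ and the right-hand sides, evaluated under $\mathrm{val}_n$, of all rule instances for $s$ whose condition holds under $\mathrm{val}_n$. Then $\mathrm{val}=\sup_n\mathrm{val}_n$.

An *$n$-tree* is a finite rooted tree in which each node $p$ carries a state and a positive integer *demand* $\mathrm{dem}(p)$. Each node is of one of three kinds.

- A *leaf* has state $\mathbf 1$ and demand $1$.
- A *decrement node* and its only child instantiate a decrement rule. The demand of the child is larger by one.
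- A *sum node* and its children instantiate a sum rule whose condition holds under $\mathrm{val}_n$. The demands of the children add up to that of the node.

If $\mathrm{val}_{n+1}(s)\ge e\ge1$, then some $n$-tree has state $s$ and demand $e$ at its root. This follows by induction on $n$. For a sum rule, write $e=\sum_ie_i$ with $0\le e_i\le\mathrm{val}_n(s_i)$, and delete the summands with $e_i=0$.

Let $|p|$ be the number of nodes in the subtree at $p$. A *stretch* is a pair of nodes $(p,q)$ such that $q$ lies in that subtree and $\mathrm{dem}(q)\ge\mathrm{dem}(p)$. Its *debt* is $\mathrm{dem}(q)-\mathrm{dem}(p)$, and its *size* is $|p|-|q|$.

Demand rises by at most one along each edge. Hence, a stretch of debt $f_1+\dots+f_m$, with all $f_i\in\mathbb N$, can be *cut* into consecutive stretches of debts $f_1,\dots,f_m$. For $i<m$, make the $i$-th cut at the first node of the path whose demand reaches $\mathrm{dem}(p)+f_1+\dots+f_i$.

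**Completeness.** We prove by induction on $n$ that $\mathrm{val}_n(s)\ge1$ implies that $\mathsf{Ge}(s,\mathbf 1)$ is derived. The case $n=0$ is vacuous. Assume the statement for $n$ and fix an $n$-tree. Then $\gamma^*$ is derived for each of its sum nodes. Writing nodes for their states, we claim the following.

**(C1)** If $(p,q)$ is a stretch of debt $0$, then $\mathsf{Ge}(p,q)$ is derived.

**(C2)** If the debts of stretches $(p,q)$ and $(p',q')$ add up to $\mathrm{dem}(s)$, then $\mathsf{Pay}(s;p,q;p',q')$ is derived.

Applying (C1) to a root of demand $1$ and any leaf gives the statement for $n+1$. We prove both claims by a joint induction on a *measure*. For (C1), the measure is the size of the stretch. For (C2), it is $|s|$ plus the sizes of the two stretches.

*Proof of (C1).* If $p=q$, use (R1). Otherwise, let $q_0$ be the first node after $p$ on the path to $q$ whose demand is at most $\mathrm{dem}(p)$, and let $\nu$ be its parent. Then $\mathrm{dem}(\nu)\ge\mathrm{dem}(p)\ge\mathrm{dem}(q_0)$, so $\nu$ is a sum node. Let $s_1,\dots,s_m$ be its other children.

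Both $(p,\nu)$ and $(q_0,q)$ are stretches. Their debts add up to $\mathrm{dem}(\nu)-\mathrm{dem}(q_0)=\sum_i\mathrm{dem}(s_i)$.

If $m=0$, both stretches have debt $0$ and are smaller than $(p,q)$. Rule (R5) gives $\mathsf{Ge}(\nu,q_0)$, and the induction hypothesis and (R2) complete the case.

If $m\ge1$, cut each of the two stretches into $m$ parts so that the debts of their $i$-th parts add up to $\mathrm{dem}(s_i)$. Since $|s_i|+|q_0|<|\nu|$, each resulting instance of (C2) has measure below $|p|-|q|$. Rule (R5) then derives $\mathsf{Ge}(p,q)$.

*Proof of (C2).* Let $f_1$ and $f_2$ be the two debts, and let $e=f_1+f_2=\mathrm{dem}(s)$. By (R3), we may assume $f_1\ge f_2$.

Suppose first that $e=1$, so $f_1=1$ and $f_2=0$. Let $z$ be a leaf in the subtree at $s$. Let $q_1$ be the first node on the path from $p$ to $q$ with demand above $\mathrm{dem}(p)$. Its parent $p_1$ is a decrement node. The four stretches $(s,z)$, $(p,p_1)$, $(q_1,q)$, and $(p',q')$ have debt $0$ and smaller measure. Thus (C1) and (R4) apply.

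Now suppose that $e\ge2$. Let $\nu$ be a deepest node in the subtree at $s$ with demand at least $e$. It is not a leaf, and all its children have demand below $e$, so it is a sum node. Let its children be $s_1,\dots,s_m$, with demands $e>e_1\ge\dots\ge e_m$.

Take $(s,\nu)$ as a third stretch. Its debt is $f_3=\mathrm{dem}(\nu)-e$, so $f_1+f_2+f_3=\sum_ie_i$. Partition the interval $[0,\mathrm{dem}(\nu)]$ in two ways:

- into consecutive intervals $I_2,I_1,I_3$, in this order, of lengths $f_2,f_1,f_3$; and
- into consecutive intervals $J_1,\dots,J_m$ of lengths $e_1,\dots,e_m$.

Let $f^h_i$ be the length of $I_h\cap J_i$. For each $i$, some $f^h_i$ is zero. Indeed, $f^3_1=0$ because $e_1<f_1+f_2$. If $i>1$ and both $f^2_i$ and $f^3_i$ were positive, then $e_1<f_2$ and $e_i>f_1$. This contradicts $e_1\ge e_i$ and $f_1\ge f_2$.

Cut the $h$-th stretch into parts with debts $f^h_1,\dots,f^h_m$. For each $i$, one of the three $i$-th parts has debt $0$, and the debts of the other two add up to $\mathrm{dem}(s_i)$. The corresponding instances of (C1) and (C2) have smaller measure, because $|s_i|+(|s|-|\nu|)<|s|$. Rule (R6) derives the required atom. ∎

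### Proof of Theorem 7

We define predicates $[i\ge\theta]$ that hold of $v$ exactly when $\lambda^*_i(v)\ge\theta$. The rules $[o_i\ge t](x)\to\mathsf{Out}_i(x)$ then complete the program. For an input feature, the predicate is $U_i$ if $0<\theta\le1$, always true if $\theta\le0$, and always false otherwise.

**Recursive features.** We build a counter program with a unary counter $X_j$ for each input or recursive feature $j$. Input features receive the rule $U_j(x)\Rightarrow X_j(x)\ge1$.

For each recursive $i$, each $j$ that it reads, and each colour $c$, we introduce a counter $S=S_{icj}$. If $k_i$ is finite, we add, for $1\le n\le k_i$, the rule

$$\bigwedge_{l\le n}E^c(x,y_l)\wedge\bigwedge_{l<l'\le n}y_l\not\approx y_{l'}\ \Rightarrow\ S(x)\ge X_j(y_1)+\dots+X_j(y_n).$$

If $k_i=\infty$, we use a fresh binary counter $H$ and the rules

$$\begin{aligned}E^c(x,y)&\Rightarrow H(x,y)\ge X_j(y),\\ E^c(x,y)\wedge y'<y&\Rightarrow H(x,y)\ge X_j(y)+H(x,y'),\\ \top&\Rightarrow S(x)\ge H(x,y).\end{aligned}$$

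Given the values of $X_j$, the least value of $H(v,u)$ for a $c$-successor $u$ of $v$ is the sum of $X_j$ over the $c$-successors up to $u$. For any other $u$, it is $0$. In both cases, therefore, the least value of $S(v)$ is the required aggregate, whatever the order.

Writing integer coefficients for repeated summands, we add

$$\top\Rightarrow Z_i(x)\ge\sum_jA_{ij}X_j(x)+\sum_{c,j}B^c_{ij}S_{icj}(x).$$

Let $f(n)=\sigma_i(b_i+n)$. By integrality, there are $n_0,a\in\mathbb N$ and $a'\in\mathbb Z$ such that $f(n)=an+a'$ for all integers $n\ge n_0$. We add

$$\begin{aligned}Z_i(x)\ge n&\Rightarrow X_i(x)\ge f(n)\qquad\text{for }0\le n\le n_0,\\ Z_i(x)\ge n_0&\Rightarrow X_i(x)\ge a'+aZ_i(x).\end{aligned}$$

Together these rules say precisely that $X_i\ge f(Z_i)$, also when $Z_i=\infty$.

By Lemma 4, $\lambda^*$ extends to a map that satisfies all the rules. Conversely, any such map dominates every $\lambda^n$, by induction on $n$. Hence $\mathrm{val}(X_i(v))=\lambda^*_i(v)$. Theorem 6 with $g=\max(0,\lceil\theta\rceil)$ now defines $[i\ge\theta]$.

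**Other features.** We treat each such feature $i$ after those it reads, using the sets $M_i$ and $V_j$ from the proof of Lemma 4.

If $\theta\le0$, the predicate is always true. Otherwise, let $\beta$ be the least element of $M_i$ with $\sigma_i(b_i+\beta)\ge\theta$. If there is none, the predicate is always false, and if $\beta=0$, it is always true. So assume $\beta>0$. By Lemma 4, $\lambda^*_i(v)\ge\theta$ holds if and only if $z_i(\lambda^n,v)\ge\beta$ for some $n$.

If $i$ reads $j$ with weight $w>0$, define the finite set

$$\Theta(w,j)=\{\alpha\in V_j\mid0<\alpha<\beta/w\}\cup\{\beta/w\}.$$

A *certificate* selects

- at most one number from $\Theta(A_{ij},j)$ for each $A_{ij}>0$, and
- a finite list of at most $k_i$ numbers from $\Theta(B^c_{ij},j)$ for each $B^c_{ij}>0$.

The selected numbers, multiplied by their weights, must add up to at least $\beta$, and this must fail if any one of them is dropped. The possible products form a finite set of positive numbers, so there are finitely many certificates.

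Each certificate yields a rule with head $[i\ge\theta](x)$. Its body contains $[j\ge\alpha](x)$ for each selection $\alpha$ of the first kind. For each list $\alpha_1,\dots,\alpha_m$, it contains, with fresh variables,

$$\bigwedge_l\big(E^c(x,y_l)\wedge[j\ge\alpha_l](y_l)\big)\wedge\bigwedge_{l<l'}y_l\not\approx y_{l'}.$$

If such a body holds at $v$, then by Lemma 4 its finitely many threshold tests all hold in some $\lambda^n$. Thus $z_i(\lambda^n,v)\ge\beta$.

Conversely, suppose that $z_i(\lambda^n,v)\ge\beta$. This value is a sum of terms $w\lambda^n_j(u)$. Discard the zero terms and cap each $\lambda^n_j(u)$ at $\beta/w$. The sum is still at least $\beta$. Dropping terms while this remains true produces a certificate whose body holds at $v$.

**Shape of the program.** Only finitely many predicates $[i\ge\theta]$ are needed, and every step is effective. Counters have arity at most two. Binary counters and comparisons arise only from recursive features that use sum, and inequalities arise only when some $k_i>1$. Without recursive features, the certificate rules are nonrecursive and unfold into tree-like rules. ∎

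### Proof of Theorem 8

If $T_{\mathcal N}=T_{\mathcal N[K]}$, apply Theorem 7 to $\mathcal N[K]$. For the converse we use two lemmas.

Fix an output feature $o$, and call a tree *accepted* if $\lambda^*_o\ge t$ at its root. Given a finite tree, a vertex $w$ in it, a colour $c$, and a finite list of finite trees, let $T_M$ be obtained by attaching $M$ copies of each listed tree as $c$-children of $w$. We call $\mathcal N$ *$\kappa$-stable* if, for all such choices and all $M\ge\kappa$, acceptance of $T_M$ implies acceptance of $T_\kappa$.

The first lemma is a standard pebbling argument (Kolaitis and Vardi 1995).

**Lemma 13.** *If $\mathcal N$ is equivalent to an order-free program with at most $\kappa$ variables per rule, then $\mathcal N$ is $\kappa$-stable.*

*Proof.* View $T_\kappa$ as the part of $T_M$ that uses the first $\kappa$ copies of each listed tree. We show, by induction on the height of a derivation, that any fact derived on $T_M$ with constants in $T_\kappa$ is derived on $T_\kappa$.

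The last rule instance meets at most $\kappa$ copies. Some permutation of the copies therefore fixes the constants of its head and moves the whole instance into $T_\kappa$. This permutation is an automorphism of $T_M$. Apply it to the derivation, and use the induction hypothesis for the premises. ∎

**Lemma 14.** *Let $\mathcal N$ be integral and $\kappa$-stable, and let $k\ge1$ bound all finite $k_i$. Then $T_{\mathcal N}=T_{\mathcal N[K]}$ for $K=dk+\kappa d^3+\kappa d^2$.*

*Proof.* Monotonicity gives $T_{\mathcal N[K]}(D)\subseteq T_{\mathcal N}(D)$. For the other inclusion, suppose that $\lambda^*_o(v)\ge t$ in $D$. By Lemma 4, this holds already in some $\lambda^n$. Hence the unravelling of $D$ at $v$ to depth $n$ is accepted. Among its accepted subtrees with the same root, choose $T$ with the fewest vertices.

It suffices to show that no vertex of $T$ has more than $K$ children of one colour. Then $\mathcal N[K]$ and $\mathcal N$ agree on $T$. The projection from $T$ to $D$ is injective on the $c$-children of each vertex, so the values of $\mathcal N[K]$ in $D$ are at least those in $T$.

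We use the following *comparison principle*. Let trees $S$ and $S'$ differ only in the subtrees at the $c$-children of a vertex $w$. Suppose that, for every feature $j$ and every $k'\in\{1,\dots,k,\infty\}$, the $\mathrm{ms}_{k'}$ of $\lambda^*_j$ over these children is at least as large in $S'$ as in $S$. Then acceptance of $S$ implies acceptance of $S'$.

To see this, label $S$ with the limit values of $S'$ on the common part, and with its own limit values elsewhere. This labelling satisfies $\Phi(\lambda)\le\lambda$, so Lemma 4 applies.

Now suppose that a vertex $w$ of $T$ has more than $K$ children of colour $c$. Below, "child" refers to these children. We construct a set $Y$ of children in two steps.

1. For each feature $j$, put into $Y$ a set of $k$ children with the largest values of $\lambda^*_j$.
2. While there is a $j$ such that between $1$ and $\kappa d^2$ children outside $Y$ have $\lambda^*_j>0$, add those children to $Y$.

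Each $j$ triggers step 2 at most once, so $|Y|\le dk+\kappa d^3$. Call $j$ *active* if some child outside $Y$ has $\lambda^*_j>0$. In that case, more than $\kappa d^2$ such children exist.

For each $j$, put into $Y'$ a set of $\kappa d$ children outside $Y$ with the largest values of $\lambda^*_j$. Then $|Y'|\le\kappa d^2$. For each active $j$ we can therefore choose a child $u_j\notin Y\cup Y'$ with $\lambda^*_j(u_j)>0$.

Let $T_M$ be obtained from $T$ by replacing the children outside $Y$ with $M$ copies of the subtree at $u_j$, for each active $j$. For large $M$, the comparison principle leads from $T$ to $T_M$:

- Aggregates with $k'\le k$ are attained within $Y$.
- Sums of inactive features are unchanged.
- The sum of an active feature $j$ is either infinite already on $Y$, or finite and exceeded by $M\lambda^*_j(u_j)$ for large $M$.

Thus $T_M$ is accepted, and by stability so is $T_\kappa$.

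Finally, let $T'$ be obtained from $T$ by keeping only the children in $Y\cup Y'$. Tree $T_\kappa$ has at most $\kappa d$ children outside $Y$. In each feature $j$, all of them are dominated by each of the $\kappa d$ children put into $Y'$ for $j$. By the comparison principle, $T'$ is accepted. But $|Y\cup Y'|\le K$, so $T'$ is smaller than $T$, a contradiction. ∎

Lemmas 13 and 14 together prove the theorem. ∎

### Proof of Proposition 9

Given $K$, take a path of $K$ vertices outside $U_1$ whose last vertex has $K+1$ successors, all in $U_1$. Each of these successors has value $1$. The first vertex of the path has value $1$ under $\mathcal N_\infty$, but value $0$ under $\mathcal N_\infty[K]$. Hence the capacity is not finite, and Theorem 8 applies. ∎

## C Proofs for Section 5

### Proof of Theorem 10

Plain programs are preserved under homomorphisms, so 1 implies 2. By Theorem 7, 3 implies 1.

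Assume 2. Folding the copies together is a homomorphism from $T_M$ to $T_1$, so $\mathcal N$ is $1$-stable. Lemma 14 gives a computable $K$ with $T_{\mathcal N}=T_{\mathcal N[K]}$. In the rest of the proof, $k_i$ refers to $\mathcal N[K]$, and $K'$ is the largest $k_i$.

Let $\mathcal N'$ be obtained from $\mathcal N[K]$ by using max everywhere and multiplying each $B^c_{ij}$ by $k_i$. This GNN is integral.

Given $D$, form $D'$ by replacing each constant with $K'$ copies and each fact with all facts on the corresponding copies. In $D'$, copies of a constant have equal values, so $\mathrm{ms}_{k_i}$ acts as $k_i$ times max. Hence $\mathcal N[K]$ computes at each copy of $v$ what $\mathcal N'$ computes at $v$ in $D$.

There are homomorphisms from $D$ to $D'$ and back that match $v$ with a copy of $v$. By 2, $\mathcal N$ gives the same output at both. Thus $T_{\mathcal N}=T_{\mathcal N'}$, which proves 3. Applying Theorem 7 to $\mathcal N'$ computes the program. ∎

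### Proof of Proposition 11

Consider a path of $n\ge1$ vertices outside $U_1$ followed by $m$ vertices in $U_1$, ordered along the path. The value at its first vertex is $\max(0,m-n)$. That vertex is therefore accepted exactly when $m>n$.

MSO defines only regular languages of words (Büchi 1960), and $\{0^n1^m\mid m>n\ge1\}$ is not regular. A program of arity at most one defines an MSO query, since its least fixpoint can be described by quantifying over sets. ∎

### Proof of Theorem 12

The proof combines the bounded treewidth of Datalog derivations (Feder and Vardi 1998) with a robber strategy on a grid (Seymour and Thomas 1993).

All values of $y$ lie in $[0,1]$, and by continuity the limit satisfies the update equation. Hence every accepted vertex has an accepted $c$-successor and an accepted $e$-successor.

Suppose that an equivalent program has at most $\kappa$ variables per rule, and let $n=2\kappa+1$. Let $D$ be the torus $\mathbb Z_n\times\mathbb Z_n$, with $U_1$ true everywhere. Its $c$-edges $(i,j)\to(i+1,j)$ form the *rows*, and its $e$-edges $(i,j)\to(i,j+1)$ form the *columns*. After $m$ updates every value is $1-2^{-m}$, so all vertices are accepted.

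Fix an order on $D$ and a derivation tree of an output fact. Its nodes are ground rule instances, with one child for each non-input body atom. We unfold this tree into a dataset $C$.

Each node $\tau$ receives its own copies of the constants in its instance, and these copies form the *bag* $B_\tau$. A node shares with its parent the copies of the constants in its head. Dataset $C$ contains the input atoms of every instance, placed on the corresponding copies, and $U_1$ holds of every copy.

Sending copies to their originals is a homomorphism $h:C\to D$ that is injective on each bag. Order $C$ so that $h(u)<h(u')$ implies $u<u'$. The derivation is then valid on $C$, so the set $Z$ of accepted vertices of $C$ is nonempty.

Each bag has at most $\kappa$ elements, and each edge of $C$ lies within a bag. The nodes whose bags contain a given vertex form a connected subtree. Add a new root with an empty bag.

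Call $z\in Z$ *free at* $\tau$ if $z$ occurs only in bags strictly below $\tau$, and the row of $h(z)$ avoids $h(B_\tau)$. Every $z\in Z$ is free at the new root.

Let $z$ be free at $\tau$. By connectivity, $z$ occurs only in the subtree of a single child $\tau'$ of $\tau$. Since $|B_\tau\cup B_{\tau'}|<n$, some row and some column avoid $h(B_\tau\cup B_{\tau'})$. Starting at $z$ and staying in $Z$, follow $c$-edges until the image lies in that column. Then follow $e$-edges until the image lies in that row, and call the resulting vertex $z'$.

This walk avoids $B_\tau$, so all its vertices occur only in the subtree of $\tau'$. The row of $h(z')$ avoids $h(B_{\tau'})$, and in particular $z'\notin B_{\tau'}$. Hence $z'$ is free at $\tau'$.

Repeating this step gives an infinite descending path in a finite tree, a contradiction. ∎
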